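# Stability-Free Rademacher Complexity Bounds for Penalized Multiclass Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the generalization error of the two-step multiclass algorithm of Maximov, Amini and Harchaoui. The algorithm clusters $u$ unlabeled examples, reads $\kappa$ predominant classes per cluster from $n$ labeled examples, and penalizes predictions outside these classes. The original bound requires a stable clustering, and its rate for kernel hypotheses with $K$ classes is $\tilde O(\sqrt{K/n}+K^{3/2}/\sqrt u)$. For $u\ge n$ we prove a bound that holds for every clustering algorithm, and whose unlabeled term is a product of the labeled and unlabeled rates. When the clusters are almost covered by a bounded number of classes, the rate becomes $O(1/\sqrt n)+\tilde O(1/\sqrt{nu}+K/n)$. Its leading term contains neither $K$ nor a logarithm. We show that the leading term is optimal up to a constant, and the product term up to logarithms.

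## 1. Introduction

In semi-supervised classification, a learner receives a labeled sample $S_\ell=(x_i,y_i)_{i\le n}$ drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. It also receives an independent sample $S_u$ of $u$ inputs from the marginal $\mathcal D_{\mathcal X}$. When there are many classes, a cluster of inputs seldom determines the label, but it may leave only a few candidates.

Maximov, Amini and Harchaoui (2018), henceforth MAH, built their algorithm $\mathtt{PMS_2L}$ on this observation. Their Theorem 3 bounds the risk by the penalized empirical loss:

$$R(h)\le \widehat R_\rho(h)+\frac{2\kappa}{\rho}\mathfrak R_n^*+\frac{2K}{\rho}(\mathfrak R_u^*+\mathfrak R_n)+\text{stability and confidence terms}.\tag{1}$$

Here $\mathfrak R_n^*$ and $\mathfrak R_u^*$ are the labeled and unlabeled Rademacher complexities summed over the retained clusters, and $\mathfrak R_n$ accounts for the other labeled examples. The theorem assumes that the clustering algorithm has bounded differences and converges to a unique limit. It also restricts the tolerance $\eta$ used to retain clusters. With $G$ clusters, its confidence terms are typically of order $\sqrt{G\kappa/n}$.

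Our main result, Theorem 4, improves on (1) for the same algorithm and the same objective.

1. **The assumptions on the clustering and on $\eta$ are removed.** We show that any assignment of the unlabeled sample to clusters can be imitated by a randomized clustering of the whole population.
2. **The unlabeled term is of second order.** For a class of capacity $D$, uniform convergence of the penalty costs $\sqrt{D/u}$. We obtain $D/\sqrt{u(n+D)}$, which is at most $\sqrt{D/u}\cdot\min\{1,\sqrt{D/n}\}$.
3. **Selecting the predominant classes costs $\tilde O(G\kappa/n)$** when they almost cover the labeled sample, in place of $\tilde O(\sqrt{G\kappa/n})$.

Section 2 describes the algorithm and Section 3 states the bounds. Section 4 compares them with earlier work, and Section 5 gives lower bounds. The appendices contain the tools and the remaining proofs.

**Table 1: Notations**

| Symbol | Meaning |
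|---|---|
| $K$, $G$, $\kappa$ | Number of classes, number of clusters, maximal list size |
| $\mathbf L$, $\widehat{\mathbf L}$ | A list system, and the one chosen by the algorithm |
| $m_h$, $a_h$, $m'_h$ | Margin, margin within a list, margin of a list |
| $E(x)$ | Clusters eligible for $x$ |
| $\widehat{\mathfrak R}$ | Within-list Rademacher complexity (Eq. 5) |
| $\beta$, $\nu$ | Unlabeled and labeled measures of what the lists fail to cover |
| $A$, $D$, $\Lambda$ | Capacity terms (Eq. 2) |

## 2. Penalized multiclass classification with cluster lists

Let $\mathcal Y=[K]=\{1,\dots,K\}$ with $K\ge2$. Throughout, $u\ge n$, $0<\delta<1$, and $C$ is an absolute constant that may change from line to line. We assume that all maps and suprema are measurable.

### 2.1 Partitioning the data and selecting the lists

A clustering algorithm turns $S_u$ into a map $c:\mathcal X\to[G]$. Any procedure that does not use $S_\ell$ is allowed.

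Fix $\kappa\in[K]$ and $\eta\ge0$. The *list* of a cluster consists of the $\kappa$ most frequent classes among its labeled examples, or of all classes present if there are fewer. Ties are broken by class index. A cluster is *confident* if it contains a labeled example, and at most $\eta n/G$ of its labeled examples have a class outside its list. Let $n_\eta$ and $u_\eta$ count the labeled and unlabeled examples in confident clusters.

A *list system* is a tuple $\mathbf L=(L_1,\dots,L_G)$ in which each entry is either a nonempty set of at most $\kappa$ classes or the symbol $\bot$. There are at most $(2K)^{\kappa G}$ list systems. The first step outputs the system $\widehat{\mathbf L}$ that gives each confident cluster its list and every other cluster $\bot$.

### 2.2 Learning objective

Let $\mathcal H\subseteq\mathbb R^{\mathcal X\times\mathcal Y}$. With $\max\emptyset=-\infty$, define

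$$m_h(x,y)=h(x,y)-\max_{k\ne y}h(x,k),\qquad a_h(x,y,L)=h(x,y)-\max_{k\in L\setminus\{y\}}h(x,k),$$

$$m'_h(x,L)=\max_{k\in L}h(x,k)-\max_{k\notin L}h(x,k).$$

The risk is $R(h)=\mathbb P(m_h(x,y)\le0)$. For $\rho>0$ put $\Phi_\rho(z)=\min\{1,\max\{0,1-z/\rho\}\}$ and

$$\widehat R_\rho(h,S_\ell)=\frac1n\sum_{i=1}^n\Phi_\rho(m_h(x_i,y_i)),\qquad \Omega_{\mathbf L}(h)=\frac1u\sum_{x\in S_u:\ L_{c(x)}\ne\bot}\Phi_\rho\big(m'_h(x,L_{c(x)})\big).$$

The second step returns a minimizer over $\mathcal H$ of

$$\widehat R_\rho(h)=\widehat R_\rho(h,S_\ell)+\Omega_{\widehat{\mathbf L}}(h).$$

## 3. Theoretical study

Let $A\ge1$ have the following property. For any $2u$ inputs and any $\gamma\in(0,1]$, the score arrays $(h(x_i,k))_{i,k}$, $h\in\mathcal H$, can be approximated within $\gamma\rho$ in the maximum norm by at most $\exp(A/\gamma^2)$ arrays. Corollary 5 bounds $A$ through Rademacher complexity. Set

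$$D=A\log(2G)\log^4(2u),\qquad \Lambda=G\kappa\log\frac{2GK}{\delta}.\tag{2}$$

### 3.1 Clustering without stability

The penalty is evaluated on the sample that produced the clusters. The unlabeled points of a cluster are therefore not an i.i.d. sample from it, and the values of $c$ on $S_u$ may say nothing about its values elsewhere. In the analysis we replace $c$ by another clustering.

To allow for prior knowledge, fix sets $E(x)\subseteq[G]$ of *eligible* clusters before seeing the data. The choice $E(x)=[G]$ is always available and assumes nothing. If $c$ is expected to be close to a fixed clustering $c^\circ$, one may take $E(x)=\{c^\circ(x)\}$. Using the index $0$ for "no list", put

$$E_{\mathbf L}(x)=\{0\}\cup\{j\in E(x):L_j\ne\bot\},\qquad \beta_{\mathbf L}=\frac1u\sum_{x\in S_u}\mathbf 1[c(x)\notin E_{\mathbf L}(x)].$$

**Lemma 1.** *For each $\lambda\in(0,1/2]$ there is a function $Z_\lambda\ge0$ of $S_u$ with two properties. First, with probability at least $1-\delta/2$,*

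$$Z_\lambda\le C\frac{D+\Lambda}{\lambda u}+\sqrt{\frac{\log(2/\delta)}{2u}}.\tag{3}$$

*Second, for every $S_u$ and every $\mathbf L$ there is a distribution $Q$ of triples $(x,y,j)$, with $(x,y)\sim\mathcal D$ and $j\in E_{\mathbf L}(x)$, such that for all $h\in\mathcal H$,*

$$(1-\lambda)\,\mathbb E_Q\big[\mathbf 1[j\ne0]\,\Phi_\rho(m'_h(x,L_j))^2\big]\le\Omega_{\mathbf L}(h)+Z_\lambda,\qquad (1-\lambda)\,Q(j=0)\le\beta_{\mathbf L}+Z_\lambda.\tag{4}$$

The proof is in Appendix B. One distribution $Q$ serves all hypotheses at once, and the algorithm never has to compute it.

### 3.2 Data-dependent bounds with a second-order unlabeled term

The leading term of our bound involves only comparisons between the true class and a list:

$$\widehat{\mathfrak R}_{\mathbf L}=\max_{j_i\in E_{\mathbf L}(x_i),\ i\le n}\ \frac1n\,\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_{i:\,j_i\ne0}\sigma_i\,\Phi_\rho\big(a_h(x_i,y_i,L_{j_i})\big),\tag{5}$$

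where the $\sigma_i$ are independent uniform signs. We first treat a fixed list system. For $w\in\{1,2\}$ let

$$\Gamma^{w}_{\mathbf L}=\sup_{h\in\mathcal H}\big[R(h)-\widehat R_\rho(h,S_\ell)-w\,\Omega_{\mathbf L}(h)\big].$$

**Lemma 2.** *Fix $S_u$ and $\mathbf L$, and take expectations over $S_\ell$. For $0<\lambda\le1/4$,*

$$\mathbb E\Gamma^1_{\mathbf L}\le(2+14\lambda)\,\mathbb E\widehat{\mathfrak R}_{\mathbf L}+C\left(Z_\lambda+\frac{\lambda D}{n+D}+\sqrt{\frac{\beta_{\mathbf L}D}{n}}\right).$$

*Moreover, $\mathbb E\Gamma^2_{\mathbf L}\le2\,\mathbb E\widehat{\mathfrak R}_{\mathbf L}+C\big(Z_{1/2}+\sqrt{\beta_{\mathbf L}D/n}\big)$.*

A union bound over list systems would now cost $\sqrt{\Lambda/n}$. However, a class that is frequent in a confident cluster must enter its list, so only the rare classes influence the selection. To quantify this, put

$$\nu=\min\{1,\ \kappa\eta+1-n_\eta/n\}.$$

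**Lemma 3.** *Fix $S_u$. For each $\mathbf L$, let $U_{\mathbf L}$ be a function of $S_\ell$ with mean zero that changes by at most $5/n$ when one example is replaced. With probability at least $1-\delta/2$,*

$$U_{\widehat{\mathbf L}}\le C\left(\sqrt{\frac{\nu\Lambda}{n}}+\frac\Lambda n+\sqrt{\frac{\log(2/\delta)}{n}}\right).$$

The three lemmas give the main result.

**Theorem 4.** *Let $u\ge n$. Consider any clustering algorithm, any $\eta\ge0$ and any eligible sets $E$. Write $\widehat{\mathfrak R}=\widehat{\mathfrak R}_{\widehat{\mathbf L}}$, $\beta=\beta_{\widehat{\mathbf L}}$ and*

$$\varepsilon=\sqrt{\frac{\beta D+\nu\Lambda}{n}}+\frac\Lambda n+\sqrt{\frac{\log(2/\delta)}{n}}.$$

*Each of the following bounds holds with probability at least $1-\delta$, simultaneously for all $h\in\mathcal H$:*

$$R(h)\le\widehat R_\rho(h)+\Big(2+\sqrt{\tfrac nu}\Big)\widehat{\mathfrak R}+C\left(\frac{D}{\sqrt{u(n+D)}}+\varepsilon\right),\tag{6}$$

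$$R(h)\le\widehat R_\rho(h)+\Omega_{\widehat{\mathbf L}}(h)+2\,\widehat{\mathfrak R}+C\left(\frac Du+\varepsilon\right).\tag{7}$$

The proofs are in Appendix B. With $E(x)=[G]$ we have $\beta=1-u_\eta/u$. Bound (7) counts the penalty twice, and is preferable when the penalty is small.

We next evaluate the bound. Let $\mathcal F_{\mathcal H}=\{h(\cdot,k):h\in\mathcal H,\ k\in\mathcal Y\}$, and define its worst-case Rademacher constant

$$r=\sup_{N\ge1}\ \sup_{x_1,\dots,x_N}\frac1{\sqrt N}\,\mathbb E_\sigma\sup_{f\in\mathcal F_{\mathcal H}}\sum_{i=1}^N\sigma_if(x_i).$$

For a Hilbert-space feature map with $\|\varphi(x)\|\le R_0$, let $\mathcal H_B$ be the class of scores $\langle\mathbf w_k,\varphi(x)\rangle$ with $\sum_k\|\mathbf w_k\|^2\le B^2$.

**Corollary 5.** *Let $d\ge1$. Suppose that either (i) $\mathcal H\subseteq\mathcal H_B$ and $(R_0B/\rho)^2\le d$, or (ii) $K(r/\rho)^2\le d$. For any clustering algorithm, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

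$$R(h)\le\widehat R_\rho(h)+6\sqrt{\frac{(\kappa+1)d}{n}}+C\sqrt{\frac{\log(2/\delta)}{n}}+\tilde O\left(\frac{d}{\sqrt{u(n+d)}}+\frac{G\kappa}{n}+\sqrt{\frac{\beta d+\nu G\kappa}{n}}\right),$$

*where $\tilde O$ hides a fixed power of $\log(2GKu/\delta)$.*

**Proof.** Fix the indices $j_i$ in (5). Let $M_i=L_{j_i}\cup\{y_i\}$ if $j_i\ne0$, and $M_i=\emptyset$ otherwise. The $i$th loss is a $(\sqrt2/\rho)$-Lipschitz function of the scores indexed by $M_i$. By vector contraction (T5 in Appendix A), the expected supremum in (5) is at most

$$\frac2\rho\,\mathbb E_\sigma\sup_h\sum_i\sum_{k\in M_i}\sigma_{ik}h(x_i,k).\tag{8}$$

Let $n_k$ count the indices $i$ with $k\in M_i$, so that $\sum_kn_k\le(\kappa+1)n$. The expectation in (8) is at most $R_0B\sqrt{\sum_kn_k}$ in case (i), and at most $r\sum_k\sqrt{n_k}$ in case (ii). In both cases $\widehat{\mathfrak R}\le2\sqrt{(\kappa+1)d/n}$.

It remains to bound $A$. In case (i), the scores on $2u$ inputs are $2uK$ linear functionals of norm at most $R_0$. Hence T7(a) allows $A=Cd\log(2Ku)$.

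In case (ii), taking $N=1$ in the definition of $r$ shows that the values of $\mathcal F_{\mathcal H}$ at each input lie in an interval of length $2r$. If $v$ points are shattered with margin $\epsilon/4$, then $v\epsilon/4\le r\sqrt v$, so $v\le16r^2/\epsilon^2$. On $2u$ inputs, the logarithm of the $\epsilon$-covering number of $\mathcal F_{\mathcal H}$ is therefore:

- zero, if $\epsilon\ge r$;
- at most $C(r/\epsilon)^2\log^2(2u)$, by T7(b), if $r/u\le\epsilon<r$;
- at most $2u\log(1+r/\epsilon)\le2(r/\epsilon)^2$, by using a grid, if $\epsilon<r/u$.

The product of $K$ such covers allows $A=Cd\log^2(2u)$. Substituting in (6) proves the claim. ∎

Consider the regime emphasized by MAH, where $\kappa=O(1)$, $G=O(K)$ and the confident clusters cover the data. For fixed $\delta$, the rate is

$$O\Big(\sqrt{\frac dn}\Big)+\tilde O\left(\frac d{\sqrt{nu}}+\frac Kn+\sqrt{\frac{\eta K}{n}}\right).\tag{9}$$

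The last term is absorbed when $\eta=O(G/n)$, that is, when each cluster is allowed a bounded number of labeled outliers. The unlabeled term is absorbed by the leading one as soon as $u$ exceeds $d$ by a polylogarithmic factor. The rate of MAH needs $u\gtrsim K^2n$ for the same purpose.

Theorem 4 also retains the cluster-specific leading term of (1). Recall that

$$\mathfrak R_n^*=\frac2n\sum_{j\text{ confident}}\mathbb E_\sigma\sup_{f\in\mathcal F_{\mathcal H}}\sum_{i:\,c(x_i)=j}\sigma_if(x_i).$$

Take $E(x)=\{c^\circ(x)\}$, and let $\Delta$ be the fraction of labeled inputs on which $c\ne c^\circ$. Among the examples with $j_i\ne0$ in (5), at most $(\eta+\Delta)n$ have $c(x_i)\ne j_i$ or $y_i\notin L_{j_i}$. Each of these contributes at most $1/(2n)$. Applying (8) to the others, one cluster at a time, gives

$$2\widehat{\mathfrak R}\le\frac{2\kappa}{\rho}\mathfrak R_n^*+\eta+\Delta.$$

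For this choice of $E$, the fraction $\beta$ also counts the disagreements between $c$ and $c^\circ$ on $S_u$.

## 4. Related works and discussion

Many bounds for partially labeled data add a labeled deviation to an unlabeled one of order $u^{-1/2}$. This holds for the binary results of Kääriäinen (2005) and Leskes (2005), and for the compatibility framework of Balcan and Blum (2010). MAH is the closest work, and we take from it the division of errors into those inside a list and those outside it.

Other semi-supervised results concern different quantities. Rigollet (2007) obtains fast rates within clusters defined by density level sets. Feofanov, Devijver and Amini (2024) analyze multiclass majority votes. Li, Liu and Wang (2023) state excess-risk bounds for Lipschitz surrogate losses in terms of $n+u$. For the gap studied here, Theorem 6 shows that no amount of unlabeled data removes the term $\sqrt{d/n}$ when $\kappa\ge2$.

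Later supervised results already improve the dependence on $K$ in (1). Lei, Dogan, Zhou and Kloft (2019) obtain $\sqrt{d/n}$ up to logarithms in case (i) of Corollary 5, and Foster and Rakhlin (2019) do so in case (ii). Reeve and Kabán (2020) obtain faster rates when the labeled loss is close to zero. The leading term of (9) has no logarithm, which Section 5 shows to be impossible without the penalty in case (ii). The data-dependent bound can gain much more, since $\widehat{\mathfrak R}$ may vanish while the supervised gap is of constant order.

**Table 2: Rates for $\mathcal H_B$, with $d=(R_0B/\rho)^2\ge1$, in the regime of (9) with $\eta=O(G/n)$**

| Rate | Clustering | Reference |
|---|---|---|
| $\tilde O\big(\sqrt{dK/n}+\sqrt{dK^3/u}\big)$ | Stable | MAH |
| $\tilde O\big(\sqrt{d/n}\big)$, with a factor $\log^{3/2}(nK)$ | Not used | Lei et al. (2019) |
| $O\big(\sqrt{d/n}\big)+\tilde O\big(d/\sqrt{nu}+K/n\big)$ | Arbitrary | Corollary 5 |

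The improvement over (1) is in hypotheses and rates, and is not a termwise inequality on every sample. Our $D$ is a worst-case quantity, whereas $\mathfrak R_u^*$ and $\mathfrak R_n$ are empirical. Also, $\beta$ is measured on the unlabeled sample.

Several ideas in the proofs have earlier sources. The minimax step of Lemma 1 follows the proofs of the dense model theorem by Reingold, Trevisan, Tulsiani and Vadhan (2008) and Gowers (2010). We approximate mixtures by a multilevel form of Maurey's sampling method (Pisier, 1981). The use of a squared loss for relative deviations follows Srebro, Sridharan and Tewari (2010). Lemma 7 is a variant of the offset Rademacher method of Liang, Rakhlin and Sridharan (2015).

## 5. Lower bounds

Both main terms are necessary, even for the output of the algorithm and even when the clustering is fixed.

**Theorem 6.** *Let $K$ be even, let $d$ be a positive multiple of $K$, and let $\eta\ge0$. In each case below there are a distribution, a fixed clustering and a finite class $\mathcal H$ for which every minimizer $\hat h$ of $\widehat R_\rho$ satisfies the stated inequality. The class satisfies both (i) and (ii) of Corollary 5 with $18d$ in place of $d$.*

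*(a) If $G\le K$ and $u\ge\max\{n,d\}$, then*

$$\mathbb E\big[R(\hat h)-\widehat R_\rho(\hat h)\big]\ge\frac{d}{5\sqrt{u(n+d)}},$$

*although $\widehat{\mathfrak R}=0$ for $E(x)=\{c(x)\}$.*

*(b) If $G=K/2$, $\kappa\ge2$ and $n\ge d$, then for every $u$,*

$$\mathbb E\big[R(\hat h)-\widehat R_\rho(\hat h)\big]\ge\frac15\sqrt{\frac dn}.$$

**Proof.** Let $X$ be a sum of i.i.d. symmetric $\{-1,0,1\}$-valued variables, with $\mathbb EX^2=v\ge1/2$. Then $\mathbb EX^4\le v+3v^2\le5v^2$, and Hölder's inequality gives

$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge\sqrt{v/5}.\tag{10}$$

(a) Let $x$ be uniform on $M=2(n+d)$ points divided into $G$ clusters, and let $y=c(x)$. The class consists of the scores

$$h(x,k)=\rho\,\mathbf 1[k=c(x)]+2\rho\,\mathbf 1[x\in W_k].$$

Here the sets $W_k$ are disjoint, $W_k$ avoids $c^{-1}(k)$, $|W_k|\le2d/K$, and $W=\bigcup_kW_k$ has exactly $d$ points. Every set of $d$ points occurs as some $W$, by greedy assignment, because $(K-1)\,2d/K\ge d$.

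With the features $\varphi(x)=(\mathbf e_{c(x)},\mathbf e_x)$ we have $R_0^2=2$, $\sum_k\|\mathbf w_k\|^2\le5d\rho^2$ and $\|\mathbf w_k\|^2\le9d\rho^2/K$. Thus $r^2\le18d\rho^2/K$, and both capacity conditions hold. Each list is the singleton containing the true class, so $\widehat{\mathfrak R}=0$.

Every hypothesis has risk $d/M$, and both losses vanish outside $W$. Given $S_\ell$, choose $d$ disjoint pairs of points that do not occur in $S_\ell$. Form $W$ by taking from each pair the point that occurs less often in $S_u$. The difference of the two counts has variance $v=u/(n+d)\ge1/2$. By (10),

$$\mathbb E\widehat R_\rho(\hat h)\le\frac du\left(\frac uM-\frac12\sqrt{\frac v5}\right)\le\frac dM-\frac d{5\sqrt{u(n+d)}}.$$

(b) Let $x$ be uniform on $d$ points divided into $K/2$ equal clusters, and let $y$ be uniform on $\{2c(x)-1,2c(x)\}$. Use the scores $\rho\mathbf 1[k=f(x)]$, where $f(x)$ is either of these two classes. The features $\mathbf e_x$ give $R_0^2B^2=d\rho^2$ and $r^2\le2d\rho^2/K$. Every hypothesis has risk $1/2$.

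Let $f(x)$ be a majority label at each observed point. At any other point, choose a label seen in its cluster if there is one. Since $\kappa\ge2$, the penalty is zero. By (10) with $v=n/d$, the expected labeled loss is at most $\frac12-\frac d{2n}\sqrt{v/5}\le\frac12-\frac15\sqrt{d/n}$. ∎

In (a) with $G=1$ and $\eta=0$, we also have $\beta=\nu=0$. Three variations complete the comparison.

- **The term $D/u$ in (7) is optimal up to logarithms.** Take $M=n+u+d$ in (a). Then $W$ can avoid both samples, which gives zero objective and risk at least $d/(3u)$.
- **The gain can be polynomial.** Take $G=\kappa=1$, $\eta=0$, $n=d$ and $M=2d$, and allow $|W|\le d$. Some hypothesis has zero labeled loss and risk $1/2$. The algorithm's output has zero objective, and for $u=\lceil d^{3/2}\rceil$, (7) bounds its risk by $\tilde O(d^{-1/2})$. An unlabeled term $\sqrt{d/u}$ would give only $d^{-1/4}$.
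- **Without the penalty, a logarithm is necessary in case (ii).** Let class 1 be the true class, with constant score $\rho$. Let each other score be $2\rho$ times the indicator of a half-space in $\mathbb R^{d/K}$, with $d/K\ge4$. The standard VC bound gives $K(r/\rho)^2=O(d)$. Unions of $K-1$ such half-spaces shatter $\Omega(d\log K)$ points (Csikós, Mustafa and Kupavskii, 2019). Pairing these points as above gives an expected supervised gap $\Omega(\sqrt{d\log K/n})$ for $n\ge d\log K$.

## 6. Conclusion

Generalization bounds for the penalized algorithm do not require a stable clustering. The complexity of comparisons within a list governs the leading term. For well-covered clusters, the full hypothesis class and the selection of the lists contribute only second-order terms. We have not determined the best logarithmic factor in the product term, or the best dependence on a growing $\kappa$.

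## Appendix A. Mathematical tools

For $\mathcal V\subseteq\mathbb R^N$ write $\operatorname{Rad}(\mathcal V)=\mathbb E_\sigma\sup_{v\in\mathcal V}\langle\sigma,v\rangle$. The results below are standard. Unless another source is given, see Boucheron, Lugosi and Massart (2013).

**T1 (McDiarmid).** Suppose a function of $N$ independent variables changes by at most $b/N$ when one variable is replaced. It exceeds its mean by more than $b\sqrt{t/(2N)}$ with probability at most $e^{-t}$.

**T2 (Chernoff; Freedman, 1975).** A binomial variable $X$ satisfies $\mathbb P(X\le t/2)\le e^{-t/8}$ if $\mathbb EX\ge t$, and $\mathbb P(X\ge2t)\le e^{-t/3}$ if $\mathbb EX\le t$. A sum of martingale differences bounded by $b$, whose conditional variances sum to at most $V$, exceeds $\sqrt{2Vt}+2bt/3$ with probability at most $e^{-t}$.

**T3 (Maurer, 2003).** For independent nonnegative $X_i$,
$$\mathbb P\Big(\sum_i(\mathbb EX_i-X_i)>t\Big)\le\exp\Big(-\frac{t^2}{2\sum_i\mathbb EX_i^2}\Big).$$

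**T4 (Convex concentration).** If $\|v\|_2^2\le s$ on $\mathcal V$, then $\mathbb P(\sup_v\langle\sigma,v\rangle>\operatorname{Rad}(\mathcal V)+t)\le e^{-t^2/(8s)}$.

**T5 (Contraction).** Applying a $b$-Lipschitz map to each coordinate multiplies $\operatorname{Rad}$ by at most $b$. In particular, setting coordinates to zero does not increase it. For vectors $v_i(h)$ and functions $\phi_i$ that are $b$-Lipschitz in the Euclidean norm (Maurer, 2016),
$$\mathbb E\sup_h\sum_i\sigma_i\phi_i(v_i(h))\le\sqrt2\,b\,\mathbb E\sup_h\sum_{i,k}\sigma_{ik}v_{ik}(h).$$

**T6 (Chaining).** Suppose that for $J=0,\dots,J_*$ the set $\mathcal V\subseteq\mathbb R^N$ is covered by at most $e^{H_J}$ Euclidean balls of radius $\epsilon_J$, with $H_0=0$. Then
$$\operatorname{Rad}(\mathcal V)\le\sqrt N\epsilon_{J_*}+\sum_{J=1}^{J_*}(\epsilon_J+\epsilon_{J-1})\sqrt{2(H_J+H_{J-1})}.$$

**T7 (Covers in the maximum norm).**

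(a) The image of a Hilbert ball of radius $B$ under $N$ functionals of norm at most $R_0$ has an $\epsilon$-cover of logarithmic size at most $C(R_0B/\epsilon)^2\log(2N)$. This follows from the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3).

(b) Suppose $\mathcal V\subseteq[0,b]^N$ has fat-shattering dimension $v$ at margin $\epsilon/4$, where $\epsilon\le b$. Then it has an $\epsilon$-cover of logarithmic size at most $C(1+v)\log^2(2Nb/\epsilon)$ (Anthony and Bartlett, 1999, Theorem 12.8).

**T8 (Fan, 1953).** Let $q$ range over a compact convex subset of a Hausdorff topological vector space, and $\mu$ over a convex set. If $f(q,\mu)$ is affine in each variable and continuous in $q$, then $\min_q\sup_\mu f=\sup_\mu\min_qf$.

We also need the following consequence of T4.

**Lemma 7.** *Let $\mathcal V_1,\dots,\mathcal V_M\subseteq[0,1]^N$, $0<\theta\le1$ and $b\ge0$. Suppose that for all $k\in[M]$ and $s\in[N]$, the set $\{v\in\mathcal V_k:\sum_iv_i\le s\}$ is empty or has $\operatorname{Rad}$ at most $b+\theta s/2$. Then*

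$$\mathbb E\max_k\sup_{v\in\mathcal V_k}\sum_i(\sigma_i-\theta)v_i\le b+\frac{C\log(2MN)}{\theta}.$$

**Proof.** For each nonempty shell $\{v\in\mathcal V_k:s-1\le\sum_iv_i\le s\}$, let $X$ be the supremum of $\langle\sigma,v\rangle$ over it. On the shell $\|v\|_2^2\le s$, so T4 gives, for $t\ge0$,

$$\mathbb P(X>b+\theta s+t)\le\exp\Big(-\frac{(\theta s/2+t)^2}{8s}\Big)\le e^{-\theta t/4}.$$

Also $\theta\sum_iv_i\ge\theta s-1$ on the shell. The supremum in the statement therefore exceeds $b+1+t$ with probability at most $\min\{1,MNe^{-\theta t/4}\}$. Integrate over $t$. ∎

## Appendix B. Full proofs

We rescale the scores so that $\rho=1$. Write $\Phi=\Phi_1$ and $T=1-\Phi$, so that $T(z)=\min\{1,\max\{0,z\}\}$.

### Proof of Lemma 1

In this proof $x_1,\dots,x_u$ are the unlabeled inputs, $P_u$ is the average over them, and $P$ is expectation under $\mathcal D_{\mathcal X}$.

**Step 1: construction of $Q$.** For a list system $\mathbf L$, call the following functions *tests*:

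$$\psi_*(x,j)=\mathbf 1[j=0],\qquad\psi_h(x,j)=\mathbf 1[j\ne0]\,\Phi(m'_h(x,L_j))\quad(h\in\mathcal H).$$

They are defined for $j\in E_{\mathbf L}(x)$. For a finitely supported distribution $\mu$ on tests, put

$$p_\mu(x,j)=\mathbb E_{\psi\sim\mu}\psi(x,j)^2,\qquad F_\mu(x)=\min_{j\in E_{\mathbf L}(x)}p_\mu(x,j).$$

Let $\mathcal M_{\mathbf L}$ be the class of all $F_\mu$. It depends neither on the sample nor on $c$. It contains the zero function, obtained when $\mu$ is concentrated on some $\psi_h$. Define

$$Z_\lambda=\max_{\mathbf L}\ \sup_{F\in\mathcal M_{\mathbf L}}\big[(1-\lambda)PF-P_uF\big]\ge0.$$

Fix $S_u$ and $\mathbf L$. Put $c_i=c(x_i)$ if this index lies in $E_{\mathbf L}(x_i)$, and $c_i=0$ otherwise. Consider the maps $q$ that assign to each $x$ a probability vector $(q_j(x))_j$ supported on $E_{\mathbf L}(x)$. They form a closed, bounded, convex subset of $L_2(\mathcal D_{\mathcal X})^{G+1}$, which is therefore weakly compact. The function

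$$f(q,\mu)=(1-\lambda)P\Big[\sum_jq_j(x)p_\mu(x,j)\Big]-\frac1u\sum_ip_\mu(x_i,c_i)$$

is affine in each variable and weakly continuous in $q$.

For fixed $\mu$, let $q(x)$ select a minimizer of $p_\mu(x,\cdot)$. Since $p_\mu(x_i,c_i)\ge F_\mu(x_i)$, this gives $f(q,\mu)\le Z_\lambda$. By T8, a single $q$ satisfies $f(q,\mu)\le Z_\lambda$ for every $\mu$.

Define $Q$ by drawing $(x,y)\sim\mathcal D$ and then $j\sim q(x)$. Taking $\mu$ concentrated on $\psi_h$ or on $\psi_*$, and using $\Phi^2\le\Phi$, proves (4).

**Step 2: increasing approximations of the tests.** It remains to bound $Z_\lambda$. Fix the inputs and $\mathbf L$. For each $l\ge1$, take a cover of the score arrays at accuracy $2^{-l-2}$, of logarithmic size at most $16\cdot4^lA$. It provides for each $\psi=\psi_h$ an approximation $\tilde\psi_l$ within $2^{-l-1}$ at all pairs $(x_i,j)$. For $\psi=\psi_*$, take $\tilde\psi_l=\psi$. Set

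$$\psi^{(0)}=0,\qquad\psi^{(l)}=\max\{\psi^{(l-1)},\ \tilde\psi_l-2^{-l-1}\},\qquad\xi_l(\psi)=(\psi^{(l)})^2-(\psi^{(l-1)})^2.$$

Then $0\le\psi^{(l)}\le\psi\le\psi^{(l)}+2^{-l}$ for every $l\ge0$, and consequently

$$0\le\xi_l(\psi)\le2^{2-l}\psi.\tag{11}$$

As $\psi$ varies, $\xi_l(\psi)$ takes at most $1+\exp(16A\sum_{l'\le l}4^{l'})\le\exp(23\cdot4^lA)$ values as an array.

**Step 3: sampling a mixture.** Fix $\mu$ and $J\ge1$. For each $l\le J$, draw $N_l=4^{J-l}$ tests $\psi_{l,1},\dots,\psi_{l,N_l}$ from $\mu$, with all draws independent. Put

$$\hat p=\sum_{l=1}^J\frac1{N_l}\sum_{t=1}^{N_l}\xi_l(\psi_{l,t}),\qquad\hat F(x_i)=\min_{j\in E_{\mathbf L}(x_i)}\hat p(x_i,j).$$

The vector $\hat F$ lies in a set of size at most $\exp(23J4^JA)$ that does not depend on $\mu$.

Fix $x_i$, and abbreviate $p_j=p_\mu(x_i,j)$, $\hat p_j=\hat p(x_i,j)$, $F=F_\mu(x_i)$ and $\omega=2^{2-J}\sqrt J$. The terms telescope in expectation, so

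$$0\le p_j-\mathbb E\hat p_j\le2^{1-J}\,\mathbb E_\mu\psi(x_i,j)\le\tfrac12\omega\sqrt{p_j}.$$

The variable $\hat p_j$ is a sum of independent nonnegative terms. By (11), their second moments sum to at most $\sum_l4^{2-l}p_j/N_l=\omega^2p_j$.

Let $Y_j=(\mathbb E\hat p_j-\hat p_j)_+/(\omega\sqrt{p_j})$, with $Y_j=0$ when $p_j=0$. By T3, $\mathbb P(Y_j>t)\le e^{-t^2/2}$. A union bound shows that $Y=\frac12+\max_jY_j$ satisfies $\mathbb EY^2\le C\log(2G)$. For every $j$,

$$\hat p_j\ge\sqrt{p_j}\,(\sqrt{p_j}-\omega Y)_+\ge\sqrt F\,(\sqrt F-\omega Y)_+\ge F-\omega Y\sqrt F,$$

where the second inequality uses $p_j\ge F$. This bounds $F-\hat F(x_i)$ from above.

In the other direction, choose $j^*$ with $p_{j^*}=F$. Then $\hat F(x_i)-F\le\hat p_{j^*}-\mathbb E\hat p_{j^*}$, and the right side has second moment at most $\omega^2F$. Combining the two directions,

$$\mathbb E\big(\hat F(x_i)-F_\mu(x_i)\big)^2\le CJ4^{-J}\log(2G)\,F_\mu(x_i).\tag{12}$$

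**Step 4: bounding $Z_\lambda$.** Sum (12) over $i$, and choose a realization whose squared error is at most its expectation. This shows that

$$\mathcal M_{\mathbf L,s}=\Big\{(F(x_i))_{i\le u}:F\in\mathcal M_{\mathbf L},\ \sum_iF(x_i)\le s\Big\}$$

has a Euclidean cover with $H_J=23J4^JA$ and $\epsilon_J=C2^{-J}\sqrt{Js\log(2G)}$. We may take $\epsilon_0=\sqrt s$. With $J_*=\lceil\log_2(2u)\rceil$ and $\theta=\lambda/(2-\lambda)$, T6 gives

$$\operatorname{Rad}(\mathcal M_{\mathbf L,s})\le CJ_*^2\sqrt{sA\log(2G)}\le C\sqrt{sD}\le\frac{\theta s}{2}+\frac{CD}{\theta}.\tag{13}$$

Introduce an independent copy of $S_u$, and use the identity

$$(1-\lambda)v'-v=(1-\lambda/2)\big[(v'-v)-\theta(v'+v)\big].$$

Exchanging each point with its copy at random multiplies $v'-v$ by a sign and leaves $v'+v$ unchanged. After splitting the supremum between the two samples, we obtain

$$\mathbb EZ_\lambda\le\frac{2-\lambda}{u}\,\mathbb E\max_{\mathbf L}\sup_{F\in\mathcal M_{\mathbf L}}\sum_i(\sigma_i-\theta)F(x_i)\le C\frac{D+\Lambda}{\lambda u}.$$

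The last step uses Lemma 7, with (13) and $M\le(2K)^{\kappa G}$. Replacing one input changes $Z_\lambda$ by at most $1/u$, so T1 proves (3). ∎

### Proof of Lemma 2

Take $Q$ from Lemma 1. Since $S_u$ and $\mathbf L$ are fixed, auxiliary randomness extends $S_\ell$ to an i.i.d. sample $z_i=(x_i,y_i,j_i)$ from $Q$. Write $Qf$ for expectation and $Q_nf$ for the average over this sample.

**Step 1: decomposition.** Abbreviate $m=m_h(x,y)$ and $a=a_h(x,y,L_j)$, so that $a\ge m$ when $j\ne0$. Define

$$g_h=\mathbf 1[j=0]\,T(m),\qquad t_h=\mathbf 1[j\ne0]\min\Big\{1,\frac{T(a)}{1-2\lambda}\Big\},$$

$$e_h=t_h\mathbf 1[m\le0],\qquad\bar e_h=t_h\mathbf 1[m\le\tfrac12].$$

The following inequalities hold pointwise:

$$\mathbf 1[m>0]\ge g_h+t_h-e_h,\qquad e_h\le\psi_h^2,\qquad g_h+t_h-2\lambda\bar e_h\ge T(m).\tag{14}$$

The first is immediate.

For the second, suppose $e_h>0$. Then $j\ne0$ and $a>0\ge m$, so some class $k\ne y$ has $h(x,k)\ge h(x,y)$. Since $a>0$, this class is outside $L_j$, and no class in $L_j$ scores above $h(x,y)$. Hence $m'_h(x,L_j)\le0$ and $\psi_h=1$.

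The third is clear if $j=0$ or $m\le0$. Otherwise, if $m>1/2$, it follows from $t_h\ge T(a)\ge T(m)$. If $0<m\le1/2$, then $m\le1-2\lambda$, and so $(1-2\lambda)t_h\ge m$.

Now set

$$V_1=\sup_h(Q_n-Q)g_h,\qquad V_2=\sup_h(Q_n-Q)t_h,\qquad V_3=\sup_h(Qe_h-2Q_n\bar e_h).$$

We control a share $1-\lambda$ of $Qe_h$ through the penalty, using (4) and (14), and the remaining share through the labeled sample:

$$Qe_h=(1-\lambda)Qe_h+\lambda Qe_h\le\Omega_{\mathbf L}(h)+Z_\lambda+2\lambda Q_n\bar e_h+\lambda V_3.$$

The first inequality of (14) gives $1-R(h)\ge Q_n(g_h+t_h)-V_1-V_2-Qe_h$. The third gives $Q_n(g_h+t_h-2\lambda\bar e_h)\ge1-\widehat R_\rho(h,S_\ell)$. Together,

$$\Gamma^1_{\mathbf L}\le Z_\lambda+V_1+V_2+\lambda V_3.\tag{15}$$

**Step 2: examples without a list.** Let $b=Q(j=0)$. Since $V_1\le Q_n(j=0)$, we have $\mathbb EV_1\le b$.

On the $n_0$ examples with $j_i=0$, the vectors $(g_h(z_i))_i$ have covers with $\epsilon_J=2^{-J}\sqrt{n_0}$ and $H_J=4^{J+1}A$ for $J\ge1$. By T6, their Rademacher average is at most $C\sqrt{n_0A}\log(2n)$. Symmetrization and Jensen's inequality give $\mathbb EV_1\le C\sqrt{bD/n}$.

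By (4), $b\le4\max\{\beta_{\mathbf L},Z_\lambda\}$. We use the first estimate if $Z_\lambda\ge\beta_{\mathbf L}$, and the second otherwise. This gives

$$\mathbb EV_1\le4Z_\lambda+C\sqrt{\beta_{\mathbf L}D/n}.\tag{16}$$

**Step 3: comparisons within a list.** The indices $j_i$ are admissible in (5), and replacing $\Phi$ by $1-\Phi$ does not change a Rademacher average. By T5,

$$\operatorname{Rad}\{(t_h(z_i))_i:h\in\mathcal H\}\le\frac{n\widehat{\mathfrak R}_{\mathbf L}}{1-2\lambda}\le(1+4\lambda)\,n\widehat{\mathfrak R}_{\mathbf L}.\tag{17}$$

Symmetrization yields $\mathbb EV_2\le(2+8\lambda)\mathbb E\widehat{\mathfrak R}_{\mathbf L}$.

**Step 4: errors outside the list.** With an independent copy $(z'_i)$ of the sample,

$$\mathbb EV_3\le\frac1n\,\mathbb E\sup_h\sum_i\big[e_h(z'_i)-2\bar e_h(z_i)\big].$$

Cover the scores on the $2n$ inputs at accuracy $1/8$, with a cover that depends only on the set of these inputs. Each array in the cover defines the set $W$ of those sample triples at which its margin is at most $1/4$. There are at most $e^{64A}$ such sets. The array approximating $h$ has margins within $1/4$ of $m_h$, so its set satisfies $e_h\le t_h\mathbf 1_W\le\bar e_h$ on both samples.

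The family of sets is unchanged when $z_i$ and $z'_i$ are exchanged. Using $v'-2v=\frac32[(v'-v)-\frac13(v'+v)]$ and symmetrizing as before,

$$\mathbb EV_3\le\frac3n\,\mathbb E\max_W\sup_h\sum_i\big(\sigma_i-\tfrac13\big)(t_h\mathbf 1_W)(z_i).$$

For fixed $W$, T5 and (17) bound the Rademacher average by $2n\widehat{\mathfrak R}_{\mathbf L}$. Lemma 7, applied conditionally on both samples, gives $\mathbb EV_3\le6\mathbb E\widehat{\mathfrak R}_{\mathbf L}+CD/n$. Since also $V_3\le1$,

$$\mathbb EV_3\le6\,\mathbb E\widehat{\mathfrak R}_{\mathbf L}+\frac{CD}{n+D}.$$

Substituting the three estimates in (15) proves the first claim.

For the second claim, take $Q$ from Lemma 1 with $\lambda=1/2$, and use $t_h=\mathbf 1[j\ne0]T(a)$. The first two inequalities of (14) still hold, and $g_h+t_h\ge T(m)$. By (4), $Qe_h\le2\Omega_{\mathbf L}(h)+2Z_{1/2}$. Hence $\Gamma^2_{\mathbf L}\le2Z_{1/2}+V_1+V_2$. Estimate (16) remains valid, and now $\mathbb EV_2\le2\mathbb E\widehat{\mathfrak R}_{\mathbf L}$. ∎

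### Proof of Lemma 3

Put $\zeta=\log(8GK/\delta)$ and $\tau=2\eta/G+8\zeta/n$. Call a pair $(j,k)$ *heavy* if $\mathbb P(c(x)=j,\ y=k)\ge\tau$, and *light* otherwise. Call an example light if its pair is light, and let $\pi$ be the probability of this event.

**Step 1: the light mass is small.** By T2, with probability at least $1-\delta/8$, every heavy pair occurs more than $\eta n/G$ times and every light pair occurs at most $2n\tau$ times. Call this event $\mathcal E$.

A light example either lies in a non-confident cluster, or has a class outside the list of its confident cluster, or belongs to one of at most $G\kappa$ listed light pairs. On $\mathcal E$, the number $N$ of light examples therefore satisfies

$$N\le n-n_\eta+\eta n+2G\kappa n\tau.$$

Again by T2, $n\pi\le2N+8\zeta$ with probability at least $1-\delta/8$. On both events,

$$\pi\le C(\nu+\Lambda/n).\tag{18}$$

**Step 2: the light examples determine the lists.** Let $W_i=(x_i,y_i)$ if this example is light, and $W_i=*$ otherwise. Define a list system $\mathbf L(W)$ as follows.

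A cluster with more than $\kappa$ heavy classes receives $\bot$. For any other cluster, take its heavy classes and add its most frequent light classes, with the same tie rule, until there are $\kappa$ classes or no observed light class remains. Keep this list if it is nonempty and leaves out at most $\eta n/G$ light examples of the cluster. Otherwise assign $\bot$.

On $\mathcal E$ we have $\widehat{\mathbf L}=\mathbf L(W)$. Indeed, the list of a confident cluster must contain all its heavy classes, and its other members are its most frequent light classes. A non-confident cluster either has no labeled example, or has no set of at most $\kappa$ classes that leaves out at most $\eta n/G$ examples. In both cases the rule assigns $\bot$.

**Step 3: concentration.** Let $f_{\mathbf L}(W)=\mathbb E[U_{\mathbf L}\mid W]$. Given $W$, the examples are independent and $\mathbf L(W)$ is fixed. By T1, with probability at least $1-\delta/8$,

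$$U_{\mathbf L(W)}\le f_{\mathbf L(W)}(W)+5\sqrt{\frac{\log(8/\delta)}{2n}}.$$

For fixed $\mathbf L$, the function $f_{\mathbf L}$ has mean zero and changes by at most $5/n$ when one $W_i$ is replaced. Given the past, its $i$th Doob martingale difference has the form $\phi(W_i)-\mathbb E\phi(W_i)$, where $\phi$ has oscillation at most $5/n$. Its conditional variance is at most

$$\mathbb E\big(\phi(W_i)-\phi(*)\big)^2\le25\pi/n^2.$$

If $\pi=1$, the same variance bound follows directly from the oscillation. Freedman's inequality and a union bound over list systems give, with probability at least $1-\delta/8$,

$$\max_{\mathbf L}f_{\mathbf L}(W)\le C\big(\sqrt{\pi\Lambda/n}+\Lambda/n\big).$$

Intersecting the four events and using (18) proves the lemma. ∎

### Proof of Theorem 4

Put $\chi=D/\sqrt{u(n+D)}$. If $D>u$, then $\chi\ge1/\sqrt2$ and (6) is trivial. Otherwise choose

$$\lambda=\frac1{14}\sqrt{\frac{n+D}{u}}\le\frac{\sqrt2}{14}.$$

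Condition on $S_u$. Replacing one labeled example changes $\Gamma^1_{\mathbf L}$ by at most $1/n$. The same holds for $\widehat{\mathfrak R}_{\mathbf L}$, because the index $j_i=0$ is always admissible. Lemma 3 therefore applies to $\Gamma^1_{\mathbf L}-(2+14\lambda)\widehat{\mathfrak R}_{\mathbf L}$ minus its mean, and Lemma 2 bounds that mean for every $\mathbf L$. With conditional probability at least $1-\delta/2$,

$$\Gamma^1_{\widehat{\mathbf L}}\le(2+14\lambda)\widehat{\mathfrak R}+C\Big(Z_\lambda+\frac{\lambda D}{n+D}+\varepsilon\Big).$$

With probability at least $1-\delta$, this inequality and (3) both hold. The choice of $\lambda$ and the assumption $u\ge n$ give

$$\frac D{\lambda u}=14\chi,\qquad\frac{\lambda D}{n+D}=\frac\chi{14},\qquad\frac\Lambda{\lambda u}\le\frac{14\Lambda}{n},\qquad14\lambda\le\sqrt{\frac nu}+\chi.$$

Since $0\le\widehat{\mathfrak R}\le1$, this proves (6). The same argument applied to $\Gamma^2_{\mathbf L}-2\widehat{\mathfrak R}_{\mathbf L}$, with (3) at $\lambda=1/2$, proves (7). ∎
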